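# Shrinking Confidence Intervals for Sample Average Treatment Effects with Confounded Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered methods use confounded data to shorten the confidence interval (CI) obtained from a small unconfounded dataset. We determine how far such a combination can go when outcomes are bounded, all datasets are sampled from one population, and the unconfounded dataset, of size $n$, has a known propensity score bounded away from 0 and 1. For the population average treatment effect (ATE), the best case of the prediction-powered CI cannot be improved in the local asymptotic minimax sense. For the sample ATE, we find the exact local minimax width as all sample sizes grow, and we attain it with a CI that is valid in finite samples. This width can fall below the one given by the sharp variance bound of Aronow, Green and Lee, but only if the additional data *are* confounded. For uniform outcomes, $K$ confounded datasets can divide it by $2^K$ and by no more. We then consider a balanced trial without covariates and one confounded dataset of size $N$. At every population with outcome variances bounded below, the optimal expected width at the usual confidence levels has order $\sqrt{V^*/n}+n^{-3/4}+(nN)^{-1/2}$, where $V^*$ is an identified variance that can be zero.

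## 1 Introduction

CIs for treatment effects are often computed from a small unconfounded dataset, even though confounded hospital records are also available. Wang et al. (2025) combine the two through prediction-powered inference (PPI), and they argue that their CI becomes shorter as the confounding weakens. Their main target is the population ATE. Their Appendix B.2 also treats the datasets as finite populations, where a natural target is the *sample ATE*, the average effect among the patients in the unconfounded dataset. For both targets, we ask *how short any valid CI can be, and which confounded datasets help*.

**Motivating example:** A balanced trial finds that each of two drugs cures half of the patients. The uncertainty about the sample ATE is largest if both drugs cure the same half, and the trial cannot rule this out. Now suppose that physicians who choose between the drugs cure 75% of the same population. Then at most 25% of patients fail on both drugs, however the physicians decide. This cuts the worst-case variance at least in half.

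**Our method:** We use the confounded datasets to bound the heterogeneity of individual effects from below. We subtract this bound from the variance estimate and leave the point estimate unchanged. We then prove that no valid CI does better in the local asymptotic minimax sense.

***Why are existing approaches insufficient?*** The prediction-powered CI uses confounded outcomes only to predict the conditional ATE. In the example there are no covariates, so this prediction is a constant and cancels. Concatenating several confounded datasets can also destroy most of their value (Theorem 4.4).

**Intuition behind our method:** A physician's choice acts like an extra binary covariate. It is never recorded in the trial, yet the combined data identify its joint law with each potential outcome. This covariate is informative only when it depends on the potential outcomes, that is, under confounding.

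We make three **main contributions**, all for bounded outcomes and a shared population. (1) For a known propensity score, we derive the exact local asymptotic minimax width for the sample ATE, with arbitrary confounding and no smoothness assumptions (Theorems 4.2 and 4.3). (2) We give sharp limits on the gain in terms of the strength of confounding and the number of datasets (Theorem 4.4). (3) For one confounded dataset and a balanced trial without covariates, we find the optimal order of the width at each non-degenerate population. It can be as small as $n^{-3/4}$ and is never smaller (Theorem 5.1).

## 2 Related Work

Our results connect three lines of research.

**ATE estimation from multiple datasets:** Wang et al. (2025) adapt PPI (Angelopoulos et al., 2023) to the ATE. Jung & Yang (2026) also place observational regressions in the trial's score and tune both corrections. The asymptotic variances of these methods are at least the quantity $V^{\rm PP}$ below, which is familiar from semi-supervised efficiency theory (e.g., Cheng et al., 2021). Chen et al. (2021) show that CIs for the population ATE generally cannot adapt in rate to unknown confounding bias. Our result for the population ATE is a modest complement to these works. Our main results concern the sample ATE.

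**CIs for the sample ATE:** The variance bound of Neyman (1923) was sharpened by Robins (1988) for binary outcomes and by Aronow, Green & Lee (2014; AGL) in general. R. Wang et al. (2020) incorporate covariates. Sandoval et al. (2026) and Freidling (2026) give recent finite-sample CIs. These works use the experiment alone, and the covariate-adjusted AGL bound is the benchmark that we improve.

**Bounds on the joint law of potential outcomes:** Tian & Pearl (2000) showed that confounded data can tighten experimental bounds on this law. Their inequality drives our motivating example. The closest work is Sakaguchi (2025), who characterizes the identified set for one confounded dataset and determines when it shrinks. The view of self-selection as an extra covariate appears there, and the value of our $V^*$ for $K=1$ follows from his bounds. These works target features of the joint law. To our knowledge, the consequences for the optimal width of CIs for average effects have not been established.

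## 3 Problem Setup

**Setting:** A patient is described by
$$Z=(X,Y(0),Y(1),W^1,\dots,W^K)\in[0,1]^q\times[0,1]^2\times\{0,1\}^K .$$
Here $X$ denotes covariates, $Y(0),Y(1)$ are potential outcomes, and $W^k$ is the treatment that hospital $k$ would give. The number $K\ge1$ is fixed, and we write $W=W^1$. The dataset $\mathcal D^1$ records $O=(X,A,Y)$, with $Y=Y(A)$, for $n$ patients. The dataset $\mathcal D^{2,k}$ records $(X,W^k,Y(W^k))$ for $N_k$ other patients.

**Target estimands:** Let $\Delta=Y(1)-Y(0)$. The population ATE is $\tau=\mathbb E\Delta$, and the sample ATE is $\tau_n=\frac1n\sum_{i\in\mathcal D^1}\Delta_i$.

**Assumption 3.1.** In $\mathcal D^1$, treatments are drawn independently as $A\mid Z\sim\text{Bernoulli}(\pi(X))$, where $0<\rho\le\pi\le1-\rho$. The function $\pi$ is known, except in Proposition 5.3.

**Assumption 3.2.** All patients are i.i.d. draws from one arbitrary law $P$ of $Z$.

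Confounding is therefore unrestricted. Assumption 3.2 does require a shared law of potential outcomes, whereas Wang et al. formally require only a shared law of $X$. A shared population arises by design when patients are randomized between a trial and a free-choice arm (Rücker, 1989).

An interval $\mathcal C$ is *valid* if it covers its target with probability at least $1-\alpha$ under every law of $Z$. The probability is over both sampling and treatment assignment. We write $|\mathcal C|$ for the width and $z=z_{1-\alpha/2}$ for the normal quantile.

**Observable margins:** The data identify $K+2$ margins: the laws of $(X,Y(0))$, of $(X,Y(1))$, and of each $(X,W^k,Y(W^k))$. Let $\operatorname{dist}(P,Q)$ be the sum of the total variation distances between these margins. We write $Q\sim P$ if it is zero.

**Variances:** Put $\omega=\pi(1-\pi)$ and $S=Y(1)/\pi+Y(0)/(1-\pi)$, with functions evaluated at $X$. For a function $m(X)$, define the score
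$$\phi_m=\frac{AY}{\pi}-\frac{(1-A)Y}{1-\pi}-(A-\pi)m=\Delta+(A-\pi)(S-m).\tag{1}$$
The choice $m=\mathbb E[S\mid X]$ gives the oracle augmented inverse-propensity weighted (AIPW) score $\phi$. With $\sigma_a^2(X)=\operatorname{Var}(Y(a)\mid X)$, let
$$V^{\rm PP}=\mathbb E\Big[\frac{\sigma_1^2(X)}{\pi}+\frac{\sigma_0^2(X)}{1-\pi}\Big].$$
This is the asymptotic variance of the prediction-powered estimator in its best case, with exact predictions and $n/N\to0$. For the sample ATE, the variance of AIPW under a law $Q$ is
$$V(Q)=\min_m\mathbb E_Q[\omega(S-m)^2]=\min_m\mathbb E_Q\phi_m^2-\mathbb E_Q\Delta^2=V^{\rm PP}(Q)-\mathbb E_Q\operatorname{Var}_Q(\Delta\mid X).\tag{2}$$
It is concave in $Q$ and is generally not identified. Our central quantity is
$$V^*(P)=\sup_{Q\sim P}V(Q)=\mathbb E_P\phi^2-H^*(P),\qquad H^*(P)=\inf_{Q\sim P}\mathbb E_Q\Delta^2 .$$
The covariate-adjusted AGL bound $V^{\rm AGL}$ is the same supremum with only the first two margins fixed. Hence $V\le V^*\le V^{\rm AGL}\le V^{\rm PP}$.

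## 4 Our Method and Its Optimality

**Overview:** We (A) compute scores, (B) estimate the observable margins, (C) bound the effect heterogeneity by a linear program, and (D) construct the CI. Optimizing over a confidence set follows Berger & Boos (1994). The use of a Berry–Esseen correction is in the spirit of Romano & Wolf (2000).

**Why is optimality not immediate?** The quantity $V^*$ is the worst-case variance of one estimator. Other procedures could use confounded outcomes to impute the missing potential outcomes, and a lower bound must cover these too.

Let $n_*=\min(n,N_1,\dots,N_K)$. Divide each coordinate of $x$, $y(0)$ and $y(1)$ into $b=\lfloor n_*^{1/(4q+4)}\rfloor$ equal intervals. Set
$$B=b^{q+1}\le n_*^{1/4},\qquad \beta=\tfrac{\alpha}{4}n_*^{-1/8},\qquad r=(4\rho^{-4}+3K)\,n_*^{-3/8}/\beta .$$

**Step A: Scores.** On each $x$-cell, let $\hat m$ be the $\omega$-weighted mean of $\tilde S=AY/\pi^2+(1-A)Y/(1-\pi)^2$ in $\mathcal D^1$. Set $\hat\phi_i=\phi_{\hat m}(O_i)$ and $\hat\tau=\frac1n\sum_i\hat\phi_i$.

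**Step B: Margins.** Let $p(Q)$ list the cell probabilities of the $K+2$ margins of $Q$. Its estimate $\hat p$ uses inverse-propensity weighted frequencies for the first two margins and ordinary frequencies for the others.

**Step C: Heterogeneity bound.** Let $\underline\Delta^2$ be the infimum of $\Delta^2$ over the cell containing $Z$. Compute
$$\hat H=\min\{\mathbb E_Q\underline\Delta^2:\|p(Q)-\hat p\|_1\le r\},\qquad \hat V=\Big(\frac1n\sum_i\hat\phi_i^2+r-\hat H\Big)_+ .$$
The minimum is a finite linear program in the cell masses of $Q$. We set $\hat H=0$ if it is infeasible.

For the analysis, let $\bar m$ be the cellwise $\omega$-weighted mean of $S$ in $\mathcal D^1$, and let $V_n=\frac1n\sum_i\omega_i(S_i-\bar m(X_i))^2$.

**Lemma 4.1.** *(i) For all sample sizes, $\hat V\ge V_n$ with probability at least $1-\beta$. (ii) If $n_*\to\infty$ and the data come from laws $P^{(n)}$ with $\operatorname{dist}(P^{(n)},P)\to0$, then $\hat V\le V^*(P)+o_p(1)$.*

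*Proof.* See Appendix A.1.

**Step D: Constructing the CI.** Report
$$\mathcal C^*=\hat\tau\pm\bigg(z_{1-(\alpha-3\beta)/2}\sqrt{\frac{\hat V}{n}}+\frac{4\beta^{-1/2}+B}{\rho\beta n}\bigg).$$

**Theorem 4.2 (Validity and width).** *Under Assumptions 3.1 and 3.2, $\mathcal C^*$ is valid for $\tau_n$ at all sample sizes. It remains valid if the datasets are disjoint simple random samples from a fixed finite population. Under i.i.d. sampling with $n_*\to\infty$, every $P$ satisfies*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\operatorname{dist}(Q,P)\le\varepsilon}\sqrt n\,\mathbb E_Q|\mathcal C^*|\le2z\sqrt{V^*(P)} .$$

*Proof.* See Appendix A.2.

The sizes $N_k$ may grow arbitrarily slowly. The next theorem shows that larger datasets do not improve the constant.

**Theorem 4.3 (Lower bound).** *Let Assumptions 3.1 and 3.2 hold, with arbitrary sizes $N_k=N_k(n)$. Suppose that intervals $\mathcal C_n$ satisfy $\liminf_n\inf_QQ(\tau_n\in\mathcal C_n)\ge1-\alpha$. Then, for every $P$ and every $\varepsilon>0$,*
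$$\liminf_{n\to\infty}\ \sup_{\operatorname{dist}(Q,P)\le\varepsilon}\sqrt n\,\mathbb E_Q|\mathcal C_n|\ge2z\sqrt{V^*(P)} .$$
*If the target is $\tau$, the same statement holds with $V^{\rm PP}(P)$ in place of $V^*(P)$.*

*Proof.* See Appendix A.3.

The laws used in the proof satisfy the identification assumptions of Wang et al., including overlap in every dataset. Their best case is therefore the limit for the population ATE.

***How much can be gained for the sample ATE?*** The answer depends on the strength of confounding and on the number of datasets.

**Theorem 4.4 (Sharp limits on the gain).**

*(i) Let $\delta\in[0,1]$. Suppose that, for each $k$ and some function $l_k(X)\in[0,1-\delta]$,*
$$l_k(X)\le P(W^k=1\mid X,Y(0),Y(1))\le l_k(X)+\delta .$$
*Then $V^*\ge(1-\delta)V^{\rm AGL}$, whatever the value of $K$.*

*(ii) If each $Y(a)$ has a density at most $L$ given $X$, then $V^*\ge4^{-K}\,\mathbb E[1/\omega]/(12L^2)$. In particular, if both are uniform on $[0,1]$ given $X$, then $V^*\ge4^{-K}V^{\rm AGL}=4^{-K}V^{\rm PP}$.*

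*For $\pi=1/2$, the factors $1-\delta$ and $4^{-K}$ are attained, with $V^{\rm AGL}>0$, for every $\delta$ and $K$.*

*Proof.* See Appendix A.4.

By (i), unconfounded datasets ($\delta=0$) give no first-order gain over AGL. By (ii), hospital labels matter. Unlabeled records from randomly chosen hospitals form a single dataset. For uniform outcomes, they can at most halve the width, while the same records with labels can divide it by $2^K$.

## 5 Extensions to Faster Rates and to an Observational $\mathcal D^1$

**Faster rates:** Section 4 does not determine the rate when $V^*$ is zero or close to zero. It also leaves open whether a CI tailored to one population can be much shorter there. The next theorem settles both questions in the basic design.

**Theorem 5.1 (Optimal width at each population).** *Let Assumptions 3.1 and 3.2 hold with $K=1$, $N=N_1\ge1$ and $\alpha\le1/4$. For (i) and (ii), assume that there are no covariates and that $\pi=1/2$, and put*
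$$\ell(P)=\sqrt{V^*(P)/n}+n^{-3/4}+(nN)^{-1/2}.$$

*(i) There is a valid interval $\tilde{\mathcal C}$ for $\tau_n$ with $\mathbb E_P|\tilde{\mathcal C}|\le C_\alpha\,\ell(P)$ for all $P$, $n$ and $N$.*

*(ii) For each $\kappa>0$ there are $c_\kappa,n_\kappa>0$ with the following property. If $n\ge n_\kappa$, every valid interval for $\tau_n$ satisfies $\mathbb E_P|\mathcal C|\ge c_\kappa\,\ell(P)$ at every $P$ with $\min_a\operatorname{Var}Y(a)\ge\kappa$.*

*(iii) Now allow covariates and a general $\pi$. If $V^{\rm PP}(P)>0$ and $0<P(W=1\mid X)<1$ almost surely, every valid interval for $\tau_n$ satisfies $\mathbb E_P|\mathcal C|\ge c\,n^{-3/4}$ for all large $n$ and all $N$, where $c=c(P,\pi)>0$.*

*Proof.* See Appendix A.5.

For example, let $Y(1)=1-Y(0)$ be a fair coin, and let physicians choose the successful drug. Then $V^*=0$. Without their records, every valid CI has expected width of order at least $n^{-1/2}$, by (ii) with $N=1$. Only $\sqrt n$ records reduce the width to order $n^{-3/4}$, and further records do not improve that order.

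**Remark 5.2.** The floor $n^{-3/4}$ is specific to $K=1$. In the same example, add a hospital that always chooses the unsuccessful drug, and take $N_1=N_2=N\ge n/\alpha$. If all outcomes equal 1 in the first hospital and 0 in the second, report the single point $\frac1n\sum_i(2A_i-1)(2Y_i-1)$. Otherwise, report any valid interval of level $1-\alpha/2$.

Under any $Q$, let $\xi=Q(Y(0)+Y(1)\ne1)$, which is at most $Q(Y(W^1)\ne1)+Q(Y(W^2)\ne0)$. A wrong point is reported with probability at most $n\xi e^{-N\xi}\le n/(eN)<\alpha/2$. This CI is therefore valid, and it has width zero in the example.

**Observational $\mathcal D^1$:** The gain persists when the propensity score is estimated, as in the main setting of Wang et al. Let $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$.

**Proposition 5.3.** *Fix $P$ with $V^*(P)>0$, and let $n_*\to\infty$. Suppose that estimates $\hat\pi\in[\rho,1-\rho]$ and $\hat\mu_a\in[0,1]$, cross-fitted on a fixed number of folds, satisfy in $L^2(P_X)$*
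$$\|\hat\mu_a-\mu_a\|=o_p(1),\qquad\|\hat\pi-\pi\|=o_p(1/\log n),\qquad\|\hat\mu_a-\mu_a\|\,\|\hat\pi-\pi\|=o_p(n^{-1/2}).$$
*Use their AIPW scores in Step A, $\hat\pi$ in Step B, and $r=1/\log n_*$ in Step C. Then $\hat V\to V^*(P)$ in probability, and $\hat\tau\pm z\sqrt{\hat V/n}$ has asymptotic coverage at least $1-\alpha$ for $\tau_n$.*

*Proof.* See Appendix A.6.

## 6 Examples

The table gives exact variances for $\pi=1/2$ and no covariates. The first three scenarios have $K=1$.

| Scenario | Outcomes | Hospital's choice | $V^{\rm PP}=V^{\rm AGL}$ | $V^*$ | Width ratio |
|---|---|---|---|---|---|
| 1 | independent uniform | fair coin | $1/3$ | $1/3$ | $1$ |
| 2 | independent uniform | better treatment | $1/3$ | $1-\arctan1$ | $\approx0.80$ |
| 3 | $Y(1)=1-Y(0)$, fair coin | better treatment w.p. $3/4$ | $1$ | $1/2$ | $\approx0.71$ |
| 4 | $Y(1)=1-Y(0)$, uniform | $k$-th binary digit of $Y(1)$ | $1/3$ | $4^{-K}/3$ | $2^{-K}$ |

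Scenarios 1, 3 and 4 follow from Appendix A.4. In Scenario 2, $\mathbb E_Q\Delta^2$ is minimized by the comonotone coupling given $W$ (cf. Sakaguchi, 2025). The larger and smaller outcomes have quantile functions $\sqrt u$ and $1-\sqrt{1-u}$. Hence $H^*=\int_0^1(\sqrt u+\sqrt{1-u}-1)^2du=\arctan1-2/3$, and $V^*=1/3-H^*$.

## 7 Discussion

**Relevance:** For the population ATE, the best case of the prediction-powered CI is already locally minimax. For the sample ATE, confounded data can improve even on the AGL bound, and confounding is the source of the improvement.

**Limitations & future work:** Our CIs need bounded outcomes and a shared population. Their coverage averages over the sampling of patients. The constants in Section 4 were chosen for the proofs and are very conservative at realistic sample sizes. We have not determined the analogue of Theorem 5.1(i)–(ii) for general covariates or for $K\ge2$.

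## A Proofs

We use the following form of the Berry–Esseen theorem (Shevtsova, 2010). A sum of independent centered variables, each bounded by $M$ in absolute value and with total variance $\Sigma>0$, is within Kolmogorov distance $M/\sqrt\Sigma$ of $\mathcal N(0,\Sigma)$.

### A.1 Proof of Lemma 4.1

**(i)** Let $P_n$ be the empirical law of the vectors $Z_i$ in $\mathcal D^1$. Given these vectors, the weighted frequency of a cell $c$ has mean $p_c(P_n)$ and variance at most $p_c(P_n)/(\rho n)$. Each hospital margin has $2B$ cells. Its empirical versions in $\mathcal D^{2,k}$ and under $P_n$ are each within expected $\ell_1$-distance $\sqrt{2B/n_*}$ of the population version. Summing over cells with Cauchy–Schwarz gives
$$\mathbb E\|\hat p-p(P_n)\|_1\le(2\rho^{-1/2}+2\sqrt2K)\sqrt{B/n_*}.\tag{3}$$

Now condition on the $Z_i$, and let $\Omega_c=\sum_{X_i\in c}\omega_i$ for each nonempty $x$-cell. The variable $\omega(\tilde S-S)$ equals $A-\pi$ times a function of $Z$ bounded by $1/\rho$. Therefore
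$$\mathbb E(\hat m_c-\bar m_c)^2\le\frac1{\rho^2\Omega_c},\qquad\mathbb E\,\frac1n\sum_i(\hat m-\bar m)^2(X_i)\le\frac B{\rho^4n}.\tag{4}$$
Both $\hat m$ and $\bar m$ lie in $[0,\rho^{-2}]$, so their scores are bounded by $\rho^{-2}$. By (1), the conditional mean of $\frac1n\sum_i\phi_{\bar m}(O_i)^2$ is $V_n+\mathbb E_{P_n}\Delta^2$. Its conditional standard deviation is at most $\rho^{-4}/\sqrt n$. Together with (4), this yields
$$\mathbb E\Big|\frac1n\sum_i\hat\phi_i^2-V_n-\mathbb E_{P_n}\Delta^2\Big|\le3\rho^{-4}\sqrt{B/n}.\tag{5}$$
The bounds in (3) and (5) sum to at most $\beta r$. By Markov's inequality, both errors are at most $r$ with probability at least $1-\beta$. On this event $P_n$ is feasible, so $\hat H\le\mathbb E_{P_n}\Delta^2$ and $\hat V\ge V_n$.

**(ii)** Fix a continuous $m$. The function $\bar m$ minimizes the weighted squared error among cellwise constant functions, and these approximate $m$ uniformly. By (5), the law of large numbers and (1),
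$$\frac1n\sum_i\hat\phi_i^2\le\mathbb E_{P^{(n)}}\phi_m^2+o_p(1)=\mathbb E_P\phi_m^2+o_p(1).$$
Continuous functions are dense in $L^2(P_X)$, so the left side is at most $\mathbb E_P\phi^2+o_p(1)$.

With probability tending to one, the program is feasible. Uniformly over feasible $Q$, we have $\|p(Q)-p(P)\|_1\le r+\|\hat p-p(P)\|_1=o_p(1)$.

Consider any deterministic sequence $Q_j$ with $\|p(Q_j)-p(P)\|_1\to0$ along grids with $b\to\infty$. By compactness, every subsequence has a weak limit point. The maps defining the margins are continuous, so each limit point $Q$ satisfies $Q\sim P$. Since $\underline\Delta^2\ge\Delta^2-4/b$, we get $\liminf_j\mathbb E_{Q_j}\underline\Delta^2\ge H^*(P)$. Hence
$$\hat H\ge H^*(P)-o_p(1),\tag{6}$$
and the claim follows. ∎

### A.2 Proof of Theorem 4.2

Condition on the $Z_i$, and let $\bar\tau=\frac1n\sum_i\phi_{\bar m}(O_i)$. Then
$$\bar\tau-\hat\tau=\frac1n\sum_c(\hat m_c-\bar m_c)\sum_{X_i\in c}(A_i-\pi_i).$$
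The inner sum has variance $\Omega_c$. By (4) and Cauchy–Schwarz, $\mathbb E|\hat\tau-\bar\tau|\le B/(\rho n)$. Thus $|\hat\tau-\bar\tau|\le B/(\rho\beta n)$ with probability at least $1-\beta$.

By (1), $n(\bar\tau-\tau_n)$ is a sum of independent centered variables bounded by $2/\rho$, with total variance $nV_n$. There are two cases.

- If $\sqrt{nV_n}\ge4/(\rho\beta)$, Berry–Esseen shows that its absolute value exceeds $z_{1-(\alpha-3\beta)/2}\sqrt{nV_n}$ with probability at most $\alpha-2\beta$.
- Otherwise, Chebyshev's inequality shows that its absolute value exceeds $4/(\rho\beta^{3/2})$ with probability at most $\beta\le\alpha-2\beta$.

A union bound with Lemma 4.1(i) proves validity. The sampling of patients entered only through (3). That bound also holds without replacement, because hypergeometric variances are at most binomial ones.

The second term of the half-width is $O(n^{-5/8})$, and $\hat V$ is bounded. Lemma 4.1(ii) therefore gives $\limsup\sqrt n\,\mathbb E_{P^{(n)}}|\mathcal C^*|\le2z\sqrt{V^*(P)}$ along any subsequence with $\operatorname{dist}(P^{(n)},P)\to0$. A diagonal argument gives the stated form. ∎

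### A.3 Proof of Theorem 4.3

We adapt the local asymptotic argument of Hájek (1972) to a random target. We may assume $V^{\rm PP}(P)>0$. Pass to a subsequence along which the supremum in the theorem converges to its lower limit $\Lambda$, which we may assume finite.

**(1) A base law.** Fix $Q^\circ\sim P$ and $0<\gamma<\min(1,\varepsilon/K)$. Let $R_0$ have the first two margins of $P$, with $Y(0),Y(1)$ independent given $X$, and with $W^1=\dots=W^K$ an independent fair coin. Set $Q=(1-\gamma)Q^\circ+\gamma R_0$. Then $\operatorname{dist}(Q,P)<\varepsilon$, and $V(Q)\ge(1-\gamma)V(Q^\circ)$ by concavity. Define
$$f(O)=\mathbb E_Q[\Delta\mid O],\qquad s=\phi-f,\qquad I=\mathbb E_Qs^2,\qquad v=\mathbb E_Q(\Delta-f)^2 .$$
By orthogonality, $V(Q)=\mathbb E_Q(\phi-\Delta)^2=I+v$. The component $R_0$ ensures $v\ge\gamma\,\mathbb E[\pi\sigma_0^2+(1-\pi)\sigma_1^2]>0$. Both $\phi$ and $f$ have conditional mean $\mathbb E[\Delta\mid X]$ given $(X,A)$, so $\mathbb E_Q[s\mid X,A]=0$.

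**(2) Perturbing only hidden outcomes.** Let
$$h(Z)=2\,s\big(X,1-W,Y(1-W)\big)\frac{dR_0}{dQ}(Z),\qquad dQ_t=(1+th)\,dQ .$$
The function $h$ is bounded and centered, so $Q_t$ is a probability law for small $|t|$. Under $R_0$, the factor $s(X,1-W,Y(1-W))$ has mean zero given $(X,W,Y(W))$. Hence the laws of all confounded datasets do not depend on $t$.

Given $(X,Y(a))$, the same factor has mean $s(X,a,Y(a))/2$ under $R_0$. Hence the law of $O$ under $Q_t$ has density $1+ts$ with respect to its law under $Q$, and $\mathbb E_Q[h\mid O]=s$.

**(3) The conditional law of the target.** Given $O$, the law of $Z$ under $Q_t$ has density $(1+th)/(1+ts)$ with respect to its conditional law under $Q$. Thus, uniformly in $O$,
$$\mathbb E_{Q_t}[\Delta\mid O]=f+t\,\mathbb E_Q[(h-s)\Delta\mid O]+O(t^2),$$
and the conditional variance changes by $O(t)$. Since $\mathbb E[\phi\mid Z]=\Delta$,
$$\mathbb E_Q[(h-s)\Delta]=\mathbb E_Q[h\phi]-\mathbb E_Q[sf]=\mathbb E_Q[s(\phi-f)]=I .$$

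Fix $u\in\mathbb R$, put $t=u/\sqrt n$, and let $\bar f=\frac1n\sum_if(O_i)$. The $\Delta_i$ are independent given all the data. By Berry–Esseen, the conditional law of $\sqrt n(\tau_n-\bar f)$ under $Q_t$ is within Kolmogorov distance $o_p(1)$ of $\nu_u=\mathcal N(uI,v)$.

**(4) Averaging over $u$.** Let $G_n=n^{-1/2}\sum_is(O_i)$ and $L_u=\exp(uG_n-u^2I/2)$. The likelihood ratio $\prod_i(1+ts(O_i))$ differs from $L_u$ by $o(1)$ in $L^1(Q)$. Indeed, the difference tends to zero in probability, and both variables are bounded in $L^2$ because $s$ is bounded. Under $Q_t$, we also have $G_n\Rightarrow\mathcal N(uI,I)$.

Put $J_n=\sqrt n(\mathcal C_n-\bar f)$, $E=\{|G_n|\le M\}$ and $\eta_M(u)=\Pr(|\mathcal N(uI,I)|\ge M)$. Coverage under $Q_t$ implies
$$\liminf_n\mathbb E_Q[1_EL_u\,\nu_u(J_n)]\ge1-\alpha-\eta_M(u).\tag{7}$$

Let $\Pi=\mathcal N(0,\lambda)$. The measure $\int L_u\nu_u\,\Pi(du)$ is a multiple of a normal law with variance $v_\lambda=v+I^2/(I+1/\lambda)$. With $\psi(x)=2\Phi(x/2)-1$, it follows that
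$$\int L_u\,\nu_u(J_n)\,\Pi(du)\le\psi\big(|J_n|/\sqrt{v_\lambda}\big)\int L_u\,\Pi(du).\tag{8}$$
The function $\psi$ is increasing and concave on $[0,\infty)$, and $\operatorname{dist}(Q_t,P)\le\varepsilon$ for large $n$. Changing measure back to $Q_t$ and applying Jensen's inequality gives
$$\limsup_n\mathbb E_Q\big[1_EL_u\,\psi(|J_n|/\sqrt{v_\lambda})\big]\le\psi(\Lambda/\sqrt{v_\lambda}).\tag{9}$$

Integrate (7) and (9) against $\Pi$ and connect them by (8). Fatou's lemma applies in both directions because $1_EL_u\le e^{M|u|}$. Letting $M\to\infty$ gives $1-\alpha\le\psi(\Lambda/\sqrt{v_\lambda})$, that is, $\Lambda\ge2z\sqrt{v_\lambda}$. As $\lambda\to\infty$, $v_\lambda\to v+I=V(Q)$. Finally, let $\gamma\to0$ and take the supremum over $Q^\circ$.

**(5) The population ATE.** Use $s=\phi-\mathbb E[\Delta\mid X]$ in step (2), so that $I=V^{\rm PP}$. Then $\sqrt n(\tau(Q_t)-\tau(Q))=u\,\mathbb E_Q[s\phi]=uI$ exactly. Step (4) applies with $v=0$ and with $\tau(Q)$ in place of $\bar f$. ∎

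### A.4 Proof of Theorem 4.4

**(i)** Write each selection probability as $(1-\delta)a_k(X)+\delta\,w_k'(X,Y(0),Y(1))$ with $a_k,w_k'\in[0,1]$. Let $P'$ have the law of $(X,Y(0),Y(1))$ under $P$ and the selection probabilities $w_k'$. Let $Q'$ have any coupling of the first two margins of $P$ and the selection probabilities $a_k(X)$.

The hospital margins of $Q'$ do not depend on the coupling. Hence $(1-\delta)Q'+\delta P'\sim P$. Concavity gives $V^*\ge(1-\delta)V(Q')$, and we maximize over the coupling.

For equality, take $\pi=1/2$ and no covariates, so that $V(Q)=\operatorname{Var}_Q(Y(0)+Y(1))$. Let $Y(1)=1-Y(0)$ be a fair coin. Let all hospitals choose the successful treatment with probability $(1+\delta)/2$. Under any $Q\sim P$, the outcome pairs $(0,0)$ and $(1,1)$ are equally likely. The first has probability at most $Q(Y(W)=0)=(1-\delta)/2$. Thus $V^*\le1-\delta$, while $V^{\rm AGL}=1$.

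**(ii)** The argument parallels the factor of four per bit in scalar quantization (Gray & Neuhoff, 1998). Couple $Y(0)$ and $Y(1)$ comonotonically given $(X,W^1,\dots,W^K)$. This defines a law $Q\sim P$.

Given $X$, consider a value of $(W^1,\dots,W^K)$ with probability $\theta>0$. Both conditional densities are at most $L/\theta$. So $S=g(U)$ for a uniform $U$, with $|g(u)-g(u')|\ge\theta|u-u'|/(L\omega)$. The conditional variance of $S$ is therefore at least $\theta^2/(12L^2\omega^2)$. The at most $2^K$ probabilities satisfy $\sum\theta^3\ge4^{-K}$, and (2) gives the bound. For uniform outcomes, the coupling $Y(0)=Y(1)$ shows that $V^{\rm AGL}=V^{\rm PP}=\mathbb E[1/\omega]/12$.

For equality, take Scenario 4 and any $Q\sim P$. Put $U_1=Y(1)$ and $U_0=1-Y(0)$. On $\{W^k=a\}$, the $k$-th digit of $U_a$ equals $a$ almost surely. Both this event and the event that the digit equals $a$ have probability $1/2$, so they coincide almost surely. Hence $U_0$ and $U_1$ share their first $K$ digits. If $\bar U$ is the midpoint of their common dyadic interval, then
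$$V(Q)=\mathbb E(U_1-U_0)^2\le2\sum_a\mathbb E(U_a-\bar U)^2=4^{-K}/3 .\qquad∎$$

### A.5 Proof of Theorem 5.1

**Preliminaries.** In the setting of (i) and (ii), let
$$w=P(W=1),\qquad\mu_{aj}=\mathbb E[Y(a)\mid W=j],\qquad d_a=\mu_{a1}-\mu_{a0}.$$
Define the within-group and between-group variances
$$V_{\rm w}=\sum_a\mathbb E\operatorname{Var}(Y(a)\mid W),\qquad V_{\rm b}=w(1-w)(d_0+d_1)^2,$$
with $V_{\rm b}=0$ if $w\in\{0,1\}$. The observable margins determine the law of each $(Y(a),W)$ by subtraction, so they determine $V_{\rm w}$ and $V_{\rm b}$. Let $P^\perp\sim P$ make the outcomes independent given $W$. The law of total variance gives
$$V_{\rm w}+V_{\rm b}=V(P^\perp)\le V^*(P)\le2V_{\rm w}+V_{\rm b}.\tag{10}$$

**Proof of (i).** Constants in this part depend only on $\alpha$. For $t\in[-1,1]$, define
$$G_t=Y(W)-tW,\qquad G_t'=Y(1-W)-t(1-W),\qquad T_t(Q)=\operatorname{Var}_QG_t+\operatorname{Var}_QG_t' .$$
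The pair $(G_t,G_t')$ is a rearrangement of $(Y(0),Y(1)-t)$. Hence $V(Q)\le2T_t(Q)$, and
$$T_t(Q)=\mathbb E_Q[Y(0)^2+(Y(1)-t)^2]-(\mathbb E_QG_t)^2-\big(\mathbb E_Q[Y(0)+Y(1)]-t-\mathbb E_QG_t\big)^2.\tag{11}$$
Conditioning on $W$ instead gives
$$T_t(P)=V_{\rm w}+w(1-w)\big[(\mu_{11}-\mu_{00}-t)^2+(\mu_{10}-\mu_{01}-t)^2\big].$$
Its minimum over $t\in[-1,1]$ is $V_{\rm w}+V_{\rm b}/2\le V^*(P)$.

Let $\chi(Q)\in\mathbb R^4$ list the first two moments of $Y(0)$ and $Y(1)$, and let $\hat\chi$ be its inverse-propensity weighted estimate. Then $\mathbb E_Q\|\hat\chi-\chi(Q)\|^2\le4/n$. Let $\hat G_t$ be the mean of $G_t$ in the confounded dataset. Define $\tilde V$ as the supremum of $V(Q)$ over all $Q$ with
$$\|\hat\chi-\chi(Q)\|^2\le\frac{16}{\alpha n},\qquad(\hat G_t-\mathbb E_QG_t)^2\le\frac{8\operatorname{Var}_QG_t}{\alpha N}\quad\text{for all }t,\tag{12}$$
and as zero if there is no such $Q$. The true law violates each condition with probability at most $\alpha/4$. For the second, apply Markov's inequality to the squared Mahalanobis norm of the centered sample mean of $(Y(W),W)$, whose expectation is at most $2/N$.

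Let $\bar Y$ be the mean outcome in $\mathcal D^1$, let $\tilde\tau$ be the mean of $\phi_m$ with $m=4\bar Y$, and set
$$\tilde{\mathcal C}=\tilde\tau\pm\Big(2\sqrt{\tilde V/(\alpha n)}+4/(\alpha n)\Big).$$
With $\mu=\mathbb E[Y(0)+Y(1)]$, identity (1) gives
$$\tilde\tau-\tau_n=\frac1n\sum_i(2A_i-1)(Y_i(0)+Y_i(1)-\mu)-(2\bar Y-\mu)\,\frac1n\sum_i(2A_i-1).$$
The first term has mean zero and variance $V(P)/n$. The second has mean absolute value at most $1/n$. Chebyshev's and Markov's inequalities each cost $\alpha/4$, so $\tilde{\mathcal C}$ is valid.

For the width, fix the $t$ that minimizes $T_t(P)$, and let $\zeta=\|\hat\chi-\chi(P)\|+|\hat G_t-\mathbb E_PG_t|$. By (11), $T_t(Q)$ is a Lipschitz function of $(\chi(Q),\mathbb E_QG_t)$. Every $Q$ satisfying (12) therefore has
$$T_t(Q)\le T_t(P)+C\big(\zeta+n^{-1/2}+\sqrt{T_t(Q)/N}\big).$$
Since $C\sqrt{T_t(Q)/N}\le T_t(Q)/2+C^2/(2N)$, we obtain $\tilde V\le C'(T_t(P)+\zeta+n^{-1/2}+N^{-1})$. Moreover, $\mathbb E\zeta\le2n^{-1/2}+\sqrt{T_t(P)/N}$. Thus $\mathbb E\tilde V\le C''(V^*+n^{-1/2}+N^{-1})$, and Jensen's inequality proves (i).

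**A supporting lemma.** Let $v(Q)=\min_f\mathbb E_Q(\Delta-f(O))^2$. This functional is nonnegative and concave.

**Lemma A.1.** *Let $\alpha\le1/4$. Suppose that $nv(Q)\ge10^4$ and that the laws of all the data under $P$ and $Q$ are within total variation distance $1/4$. Then every valid interval for $\tau_n$ satisfies $\mathbb E_P|\mathcal C|\ge\sqrt{v(Q)/n}/40$.*

*Proof.* Write $v=v(Q)$ and $\Sigma=\sum_i\operatorname{Var}_Q(\Delta_i\mid O_i)$. The summands lie in $[0,1]$ and have mean $v$, so $Q(\Sigma<nv/2)\le4/(nv)$. On $\{\Sigma\ge nv/2\}$, Berry–Esseen shows that an interval shorter than $\sqrt{v/n}/10$ contains $\tau_n$ with conditional probability at most $0.1+4/\sqrt\Sigma\le0.16$. Validity thus forces $|\mathcal C|\ge\sqrt{v/n}/10$ with $Q$-probability at least $1/2$, and hence with $P$-probability at least $1/4$. ∎

**Proof of (ii) and (iii).** We establish the terms of $\ell(P)$ separately.

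**(1) The term $n^{-3/4}$.** Covariates are allowed in this step. Define $R_1$ by drawing $(X,W,Y(W))$ from $P$. On $\{W=1-a\}$, draw the hidden outcome $Y(a)$ afresh from its law under $P$ given $X$ alone. Set
$$Q_1=(1-\epsilon)P+\epsilon R_1,\qquad\epsilon=1/(8\sqrt n).$$
The confounded dataset has the same law under $Q_1$ and $P$. Under $R_1$, the law of $(X,Y(a))$ has density $P(W=a\mid X,Y(a))+P(W\ne a\mid X)\in[0,2]$ with respect to its law under $P$. So the law of $O$ under $Q_1$ has density in $[1-\epsilon,1+\epsilon]$. By Pinsker's inequality, the laws of the data are within total variation distance $\sqrt{n\epsilon^2/2}\le1/8$.

When $A=W$, the missing outcome under $R_1$ is the fresh draw. Therefore
$$v(R_1)\ge\mathbb E\big[\pi P(W=1\mid X)\sigma_0^2(X)+(1-\pi)P(W=0\mid X)\sigma_1^2(X)\big].$$
This is positive in (iii) and at least $\kappa/2$ in (ii). Since $v(Q_1)\ge\epsilon\,v(R_1)$, Lemma A.1 gives the term $n^{-3/4}$ for large $n$. This proves (iii), and we return to the setting of (ii).

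**(2) The term $(nN)^{-1/2}$.** By step (1), we may assume $N\le\sqrt n$. Mix $P$ with the law $R_0$ from Appendix A.3, giving $R_0$ the weight $1/(4N)$. The law of $\mathcal D^1$ is unchanged. The law of the confounded dataset moves by at most $1/4$ in total variation. The mixture has $v\ge\kappa/(4N)$, so Lemma A.1 applies.

**(3) The term $\sqrt{V_{\rm w}/n}$.** By step (1), we may assume $V_{\rm w}\ge n^{-1/2}$. Apply Lemma A.1 with $Q=P^\perp$, for which $v(P^\perp)\ge V_{\rm w}/2$.

**(4) The term $\sqrt{V_{\rm b}/n}$.** By steps (1) and (3), we may assume
$$V_{\rm b}\ge M(V_{\rm w}+n^{-1/2}),\qquad M=2^{15}/\kappa^2 .$$
Since $V_{\rm b}\le1$, we have $V_{\rm w}\le\kappa/2$ and hence $w(1-w)d_a^2\ge\kappa/2$. It follows that $d_a^2\ge2\kappa$ and $w(1-w)\ge\kappa/2$. Define
$$D=\frac{Y(1)-\mathbb E_PY(1)}{d_1}-\frac{Y(0)-\mathbb E_PY(0)}{d_0}.$$
Impute each missing outcome in $\mathcal D^1$ by solving $D=0$, and let $\check\tau$ be the resulting average effect. This is a function of the data, and
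$$T:=\tau_n-\check\tau=\frac1n\sum_id_{1-A_i}D_i .$$

Under $P$, both fractions in $D$ have conditional mean $W-w$ given $W$. This gives
$$\mathbb E_PD=0,\qquad\mathbb E_PD^2\le V_{\rm w}/\kappa,\qquad\mathbb E_{R_1}D=2w(1-w).$$
Also, $D^2\le2/\kappa$ everywhere. So $T$ has mean zero under $P$ and mean $\theta=\epsilon w(1-w)(d_0+d_1)$ under $Q_1$, where
$$\theta^2=\epsilon^2w(1-w)V_{\rm b}\ge\frac{\kappa V_{\rm b}}{128n}.$$
Under both laws, $\operatorname{Var}T\le(V_{\rm w}+n^{-1/2})/(\kappa n)\le\theta^2/256$. Thus $T$ is within $|\theta|/4$ of its mean with probability at least $15/16$.

By validity under $P$, the interval $\mathcal C-\check\tau$ comes within $|\theta|/4$ of $0$ with $P$-probability at least $11/16$. By validity under $Q_1$ and step (1), it comes within $|\theta|/4$ of $\theta$ with $P$-probability at least $9/16$. Both events hold with probability at least $1/4$, and then $|\mathcal C|\ge|\theta|/2$. Hence $\mathbb E_P|\mathcal C|\ge|\theta|/8$.

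Combining the four bounds with (10) proves (ii). ∎

### A.6 Proof of Proposition 5.3

We use the standard cross-fitting argument (Chernozhukov et al., 2018). Given the training folds, the mean of $\hat\phi_i-\phi(O_i)$ on a fold has variance $o_p(1/n)$. Its bias is at most $\rho^{-1}\|\hat\pi-\pi\|\sum_a\|\hat\mu_a-\mu_a\|=o_p(n^{-1/2})$. Therefore
$$\sqrt n(\hat\tau-\tau_n)\Rightarrow\mathcal N(0,V(P)),\qquad\frac1n\sum_i\hat\phi_i^2\to_p\mathbb E_P\phi^2 .$$

Replacing $\pi$ by $\hat\pi$ changes $\hat p$ in $\ell_1$ by at most $\rho^{-2}\frac1n\sum_i|\hat\pi-\pi|(X_i)=o_p(r)$. By (3) and $\|p(P_n)-p(P)\|_1=O_p(\sqrt{B/n})$, we get $\|\hat p-p(P)\|_1=o_p(r)$. With probability tending to one, every $Q\sim P$ is thus feasible, so $\hat H\le H^*(P)$. The proof of (6) is unchanged. Hence $\hat V\to_pV^*(P)$, and coverage follows because $V^*(P)$ is positive and at least $V(P)$. ∎
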